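# A NOTE ON THE RATE OF CONVERGENCE OF THE UNMODIFIED KOJIMA–SHIDA–SHINDOH PREDICTOR-CORRECTOR ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Monteiro found a gap in the proof that the predictor-corrector algorithm of Kojima, Shida, and Shindoh converges quadratically under strict complementarity, and closed it by changing the algorithm. We ask how fast the unchanged algorithm converges, with its closed-form corrector step, on strictly complementary monotone semidefinite linear complementarity problems. It converges quadratically from every point of its neighborhood if and only if the $X$-part or the $Y$-part of the solution is unique. If the predictor step is also the closed-form one, each run converges either exactly Q-linearly or with Q-order at least $3/2$. The order $3/2$ is attained, but for semidefinite programs the second alternative improves to quadratic convergence. Linear convergence occurs from the prescribed initial point on a linear program with four variables, so the original convergence theorem is false. With both closed-form steps, on a family of linear programs with five variables, the unchanged algorithm takes exponentially more iterations than the modified one.

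**Key words.** semidefinite linear complementarity problem, predictor-corrector algorithm, Alizadeh–Haeberly–Overton direction, degeneracy, order of convergence

**AMS subject classifications.** 90C22, 90C33, 90C51, 65K05

## 1. Introduction.

Write $\mathcal S$ for the space of real symmetric $n\times n$ matrices, with inner product $X\bullet Y=\operatorname{tr}(XY)$. Consider an affine subspace $\mathcal F\subset\mathcal S\times\mathcal S$ of dimension $n(n+1)/2$ whose direction space $\mathcal F_0$ is monotone, that is, $U\bullet V\ge0$ for all $(U,V)\in\mathcal F_0$. The semidefinite linear complementarity problem (SDLCP) asks for a pair satisfying

$$(X,Y)\in\mathcal F,\qquad X\succeq0,\quad Y\succeq 0,\quad X\bullet Y=0. \tag{1.1}$$

Semidefinite programming (SDP) is the case $\mathcal F_0=\mathcal M\times\mathcal M^\perp$ for a subspace $\mathcal M\subset\mathcal S$. We assume strict complementarity throughout: some solution $Z^*=(X^*,Y^*)$ has $X^*+Y^*\succ0$. We call (1.1) *doubly degenerate* if neither $X$ nor $Y$ is constant on the solution set.

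Kojima, Shida, and Shindoh [3] gave a predictor-corrector algorithm for (1.1) based on the Alizadeh–Haeberly–Overton (AHO) direction. Their Theorem 5.1 asserts that it converges quadratically. The length of the corrector step is governed by

$$\delta_c=\|dX_c\|_F\,\|dY_c\|_F/\tau, \tag{1.2}$$

where $(dX_c,dY_c)$ is the corrector direction and $\tau$ is the path parameter. Lu and Monteiro [4] observed that the proof rests on an unjustified bound $\delta_c=\mathcal O(1)$, which they believed to be false in general. They replaced the numerator of (1.2) by $\|dX_c\,dY_c\|_F$ and proved quadratic convergence of the resulting method. This left the original theorem established only under a nondegeneracy condition. See [6] for a recent account of this history and for higher-order AHO methods.

To our knowledge, it has not been asked whether the modification was necessary, or what the rate of the original algorithm is. Unboundedness of $\delta_c$ on the neighborhood would not settle this. In related algorithms, corrector steps draw the iterates toward the analytic center of the solution set [1, 2], and there the numerator of (1.2) is small.

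We answer both questions for the closed-form corrector step of [3].

1. Convergence is quadratic from every starting point in the neighborhood if and only if the problem is not doubly degenerate (Theorem 3.8).
2. With the closed-form predictor step, every run is either exactly Q-linear or of Q-order at least $3/2$ (Theorem 3.6). For SDP it is either Q-linear or Q-quadratic (Theorem 3.7). For SDLCP the order $3/2$ occurs with $n=3$ (Theorem 4.5).
3. On a linear program with four variables, started as prescribed in [3], no admissible choice of predictor steps gives Q-quadratic convergence. Both the shortest and the longest admissible steps give linear convergence (Theorem 4.3). Hence Theorem 5.1 of [3] is false.
4. On certain linear programs with five variables and bit size $\mathcal O(\ell)$, the algorithm with both closed-form steps needs $\Omega(2^{\ell/2})$ iterations to reach an accuracy that the algorithm of [4] reaches in $\mathcal O(\ell)$ iterations (Theorem 4.4).

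The cause of the slow convergence is simple. When the corrector has to move both $X$ and $Y$ along the solution set, (1.2) cuts its step length to order $\tau$. Such step lengths are summable, so the centering is never completed.

Section 2 recalls the algorithm. Section 3 proves the general results, and section 4 constructs the examples.

**1.1. Notation.** All norms of vectors and matrices are Euclidean or Frobenius norms. We write $f=\mathcal O(g)$ if $\|f\|\le Cg$, and $f=\Theta(g)$ if $cg\le f\le Cg$, where $c,C$ denote positive constants that may change from line to line. For a vector, $\Theta$ refers to its entries, and for a symmetric matrix to its eigenvalues. Put $H(M)=(M+M^T)/2$. The components of a pair $u\in\mathcal S\times\mathcal S$ are $u^x$ and $u^y$, and

$$u*v=H(u^xv^y+v^xu^y).$$

Products and quotients of vectors are taken entrywise, and $\mathbf 1$ is the vector of ones.

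## 2. The unmodified algorithm.

Fix $\gamma\in(0,1)$, $\zeta\ge1/\sqrt n$, and $\mu^0>0$. The initial point prescribed in [3] is $\bar Z=\sqrt{\mu^0}\,(I,I)$. Let $R=(\bar Z-Z^*)/\mu^0$, and for $0\le\tau\le\mu^0$ define

$$\mathcal N(\tau)=\left\{(X,Y)\in\mathcal F+\tau R:\ X,Y\succeq0,\ \ H(XY)\succeq(1-\gamma)\tau I,\ \ X\bullet Y\le n(1+\zeta\gamma)\tau\right\}.$$

On this set $X\bullet Y=\Theta(\tau)$, so we measure convergence by $\tau$. We state Algorithm 2.1 of [3] with the corrector step first.

**Iteration $k$.** A point $Z^k=(X^k,Y^k)\in\mathcal N(\tau_k)$ with $\tau_k>0$ is given.

*Corrector step.* Find $dZ_c=(dX_c,dY_c)\in\mathcal F_0$ with $Z^k*dZ_c=\tau_kI-H(X^kY^k)$. Set

$$p_k=\|dX_c\|\,\|dY_c\|,\qquad \delta_c^k=\frac{p_k}{\tau_k},\qquad h_k=\frac{\gamma}{\max\{\gamma,2\delta_c^k\}},\qquad g_k=\gamma h_k-\delta_c^kh_k^2,$$

and let $Z'=(X',Y')=Z^k+h_k\,dZ_c$.

*Predictor step.* Find $dZ_p=(dX_p,dY_p)$ with $Z'+dZ_p\in\mathcal F$ and $Z'*dZ_p=-H(X'Y')$. Set $\delta_p^k=\|dX_p\|\,\|dY_p\|/\tau_k$, and define $\hat\alpha_k\in(0,1]$ by

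$$\delta_p^k\,\hat\alpha_k^2=g_k(1-\hat\alpha_k). \tag{2.1}$$

Let $\check\alpha_k$ be the largest number in $[0,1]$ such that $Z'+\alpha\, dZ_p\in\mathcal N((1-\alpha)\tau_k)$ for all $\alpha\in[0,\check\alpha_k]$. Choose $\alpha_k\in[\hat\alpha_k,\check\alpha_k]$ and set

$$Z^{k+1}=Z'+\alpha_k\,dZ_p,\qquad \tau_{k+1}=(1-\alpha_k)\tau_k .$$

Expanding $H(XY)$ along the two directions shows that $Z'\in\mathcal N(\tau_k)$ and $\hat\alpha_k\le\check\alpha_k$; see [3, section 3].

A *run* is a sequence generated in this way from any $Z^0\in\mathcal N(\tau_0)$ with $0<\tau_0\le\mu^0$. It ends only if some $\tau_k$ is zero. A run is *explicit* if $\alpha_k=\hat\alpha_k$ for all $k$, and *standard* if $(Z^0,\tau_0)=(\bar Z,\mu^0)$.

In a standard run the first corrector direction vanishes, so $h_0=1$ and $g_0=\gamma$. A standard run is therefore an execution of Algorithm 2.1 of [3] with zero tolerance. In the notation of [3, 4], $\tau_k=\theta^k\mu^0$, $h_k=\hat\alpha_c^{k-1}$, and $g_k=\gamma-\check\gamma^k$. We omit two stopping tests that detect a failure of Hypothesis 2.1 of [3]. That hypothesis holds when $X^*,Y^*\preceq\sqrt{\mu^0}I$, as in all our examples.

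The algorithm of [3] also allows $h_k$ to be replaced by a step that centers at least as well. With an exact line search in the corrector, its iterates are also iterates of the algorithm of [4], and so converge quadratically. Our lower bounds concern the closed-form step $h_k$, which the convergence theorems of both [3] and [4] include.

We will repeatedly use the relations

$$\gamma h_k/2\le g_k\le\gamma h_k,\qquad \tau_k/h_k=\max\{\tau_k,\,2p_k/\gamma\}, \tag{2.2}$$

and the fact that $g_k=\gamma h_k/2$ when $h_k<1$.

## 3. The possible rates of convergence.

In this section constants depend only on the problem and on $\gamma,\zeta,\mu^0$. After an orthogonal change of basis, $X^*=\operatorname{diag}(X_B^*,0)$ and $Y^*=\operatorname{diag}(0,Y_N^*)$ with $X^*_B,Y^*_N\succ0$. The subscripts $B$, $N$, and $J$ denote the upper left, lower right, and upper right blocks.

Let $\mathcal U$ be the space of pairs $u$ such that $u^x$ vanishes outside its $B$-block and $u^y$ vanishes outside its $N$-block. Then $u*u'=0$ for $u,u'\in\mathcal U$. Put $\mathcal L=\mathcal F_0\cap\mathcal U$, and let $\mathcal K$ be a complement of $\mathcal L$ in $\mathcal F_0$. The quadratic form $m^x\bullet m^y$ is nonnegative on $\mathcal F_0$ and vanishes on $\mathcal L$, so

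$$l^x\bullet m^y+m^x\bullet l^y=0\qquad(l\in\mathcal L,\ m\in\mathcal F_0). \tag{3.1}$$

By monotonicity every solution satisfies $X\bullet Y^*=X^*\bullet Y=0$, and hence lies in $Z^*+\mathcal L$. Conversely, $Z^*+l$ is a solution for all small $l\in\mathcal L$. A vector space is not a union of two proper subspaces. Hence (1.1) is doubly degenerate exactly when some $l\in\mathcal L$ has $l^x\ne0$ and $l^y\neq0$.

For $\tau>0$, each $Z=(X,Y)\in\mathcal F+\tau R$ has a unique representation

$$Z=u+\tau v,\qquad u\in Z^*+\mathcal L,\quad v\in R+\mathcal K .$$

We call $s=(\tau,u,v)$ the *state* of $Z$. Then $H(XY)=\tau W(s)$, where $W(s)=u*v+\frac\tau2\,v*v$. Let $\Sigma$ be the closure of the set of states of all points in $\mathcal N(\tau)$, $0<\tau\le\mu^0$.

The first three lemmas show that the search directions extend to Lipschitz functions on $\Sigma$. Their content is essentially known. Lemma 3.1 is the usual argument for the existence of the AHO direction [8]. Lemma 3.2 corresponds to [3, Lemmas 5.3 and 5.5]. Lemma 3.3 underlies the analyticity of weighted paths proved in [5, 7]. We give proofs in the form needed here.

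LEMMA 3.1. *Let $A,S\succ0$ satisfy $H(AS)\succeq\lambda I$ with $\lambda>0$. Let $D,E,V$ be symmetric with $H(AV)=D$. Then*

$$\tfrac\lambda2\|V\|^2+D\bullet E\le V\bullet H(DS+AE).$$

*In particular, $H(DS+AE)=0$ and $D\bullet E\ge0$ imply $D=E=0$.*

*Proof.* We have $V\bullet H(AE)=D\bullet E$ and

$$2V\bullet H(DS)=\operatorname{tr}(VAVS)+V^2\bullet H(AS)\ge\lambda\|V\|^2.$$

The last assertion follows because $V\mapsto H(AV)$ is invertible on symmetric matrices. □

LEMMA 3.2. *The set $\Sigma$ is compact, and $X_B$, $Y_N$, $v^x_N$, $v^y_B$ are $\Theta(1)$ on $\Sigma$.*

*Proof.* Let $Z\in\mathcal N(\tau)$ with $\tau>0$, and put $(X_\tau,Y_\tau)=Z^*+\tau R$. Monotonicity gives

$$X\bullet Y_\tau+X_\tau\bullet Y\le X\bullet Y+X_\tau\bullet Y_\tau=\mathcal O(\tau).$$

Here $X_\tau=\operatorname{diag}(\Theta(1),\Theta(\tau))$ and $Y_\tau=\operatorname{diag}(\Theta(\tau),\Theta(1))$. Hence $Z=\mathcal O(1)$ and $X_N,Y_B=\mathcal O(\tau)$.

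The eigenvalues of $XY$ are real and at least $(1-\gamma)\tau$, so $X\succeq(1-\gamma)\tau Y^{-1}$. Consequently $X_B\succeq(1-\gamma)\tau Y_B^{-1}$ and $X_N\succeq(1-\gamma)\tau Y_N^{-1}$. As $X_N=\tau v_N^x$ and $Y_B=\tau v_B^y$, the four $\Theta$-estimates follow.

It remains to bound $m=v-R\in\mathcal K$. Put $t=\|m_J^x\|$. The $J$-block of $H(XY)=\mathcal O(\tau)$ gives $X_Bm_J^y+m_J^xY_N=\mathcal O(1)$. Therefore

$$m^y_J=\mathcal O(1+t),\qquad m^x_J\bullet m^y_J=-\|X_B^{-1/2}m_J^xY_N^{1/2}\|^2+\mathcal O(t).$$

Since $m^x_N,m^y_B=\mathcal O(1)$ and $\mathcal K\cap\mathcal U=\{0\}$, we get $m=\mathcal O(1+t)$. Then $0\le m^x\bullet m^y\le-ct^2+C(1+t)$, which bounds $t$. Thus $v$ and $u=Z-\tau v$ are bounded. □

LEMMA 3.3. *For every $s\in\Sigma$, the linear map*

$$\mathcal A_s:\mathcal L\times\mathcal K\to\mathcal S,\qquad \mathcal A_s(l,m)=v*l+(u+\tau v)*m,$$

*is invertible. Moreover, $s\mapsto\mathcal A_s^{-1}$ is bounded and Lipschitz on $\Sigma$.*

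*Proof.* The two spaces have the same dimension. Suppose $\mathcal A_s(l,m)=0$. If $\tau>0$, then $Z*(l+\tau m)=\tau\mathcal A_s(l,m)=0$, and Lemma 3.1 gives $l=m=0$.

If $\tau=0$, the diagonal blocks of the equation read $H(DS+AE)=0$, where

$$A=\operatorname{diag}(X_B,v_N^x),\quad S=\operatorname{diag}(v_B^y,Y_N),\quad D=\operatorname{diag}(l_B^x,m_N^x),\quad E=\operatorname{diag}(m_B^y,l_N^y).$$

The matrix $H(AS)$ is the block diagonal part of $W(s)\succeq(1-\gamma)I$, and $D\bullet E=0$ by (3.1). Thus $D=E=0$. The $J$-block of the equation becomes $X_Bm_J^y+m_J^xY_N=0$, so

$$0\le m^x\bullet m^y=-2\|X_B^{-1/2}m_J^xY_N^{1/2}\|^2 .$$

Hence $m\in\mathcal K\cap\mathcal U=\{0\}$.

The last assertion follows from compactness and the identity $\mathcal A_s^{-1}-\mathcal A_{s'}^{-1}=\mathcal A_s^{-1}(\mathcal A_{s'}-\mathcal A_s)\mathcal A_{s'}^{-1}$. □

Substitution shows that the two directions at a point with state $s$ are

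$$dZ_c=l+\tau m,\qquad (l,m)=\mathcal A_s^{-1}(I-W(s)), \tag{3.2}$$

$$dZ_p=\tau(\bar l+\tau\bar m-v),\qquad(\bar l,\bar m)=\tfrac12\mathcal A_s^{-1}(v*v). \tag{3.3}$$

Let $p(s)$ be the product of the norms of the two components of $l+\tau m$. Let $\pi(s)$ be the corresponding product for $\bar l+\tau\bar m-v$. Both functions are bounded and Lipschitz on $\Sigma$. If $s_k$ and $s_k'$ are the states before and after the $k$th corrector step, then $p_k=p(s_k)$ and $\delta_p^k=\tau_k\pi(s'_k)$.

LEMMA 3.4. *There is $\bar\rho<1$ such that every run satisfies*

$$\tau_{k+1}\le\bar\rho\,\tau_k,\qquad\tau_{k+1}=\mathcal O(\tau_k(\tau_k+p_k)). \tag{3.4}$$

*If (1.1) is doubly degenerate and the run is explicit, then*

$$\tau_{k+1}=\Theta(\tau_k^2/h_k),\qquad s_{k+1}-s_k=\mathcal O(h_k). \tag{3.5}$$

*Proof.* By (2.1), $(1-\hat\alpha_k)/\hat\alpha_k^2=\tau_k\pi(s_k')/g_k$. By (2.2) this is $\mathcal O(\tau_k+p_k)=\mathcal O(1)$. Hence $\hat\alpha_k\ge c$, and (3.4) holds.

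Suppose (1.1) is doubly degenerate, so that $X^*\ne0\ne Y^*$. We claim that $\pi>0$ on $\Sigma$. If $\tau=0$, this follows from $v_N^x,v_B^y\succ0$. If $\tau>0$ and $dX_p=0$, then $dY_p=-Y$. Thus $(X,0)$ solves (1.1) with $X\succ0$, which forces $Y^*=0$. The case $dY_p=0$ is symmetric. Therefore $\pi=\Theta(1)$, and the first part of (3.5) follows.

The corrector adds $h_k(l,m)$ to $(u,v)$, and the predictor adds

$$\Big(\alpha_k\tau_k\,\bar l,\ \frac{\alpha_k\tau_k}{1-\alpha_k}\,\bar m\Big).$$

Now $\tau_k=\mathcal O(h_k)$ by (2.2), and $\hat\alpha_k\tau_k/(1-\hat\alpha_k)=g_k/(\hat\alpha_k\pi(s_k'))=\mathcal O(h_k)$. This proves the second part. □

The next lemma shows that once $p_k$ is large compared with $\sqrt{\tau_k}$, it stays away from zero.

LEMMA 3.5. *Let nonnegative sequences satisfy $|p_{k+1}-p_k|\le Lh_k$, $h_kp_k\le\tau_k$, and $\tau_{k+1}\le\bar\rho\tau_k$, with $\bar\rho<1$. If*

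$$p_K^2>4L\tau_K/(1-\bar\rho) \tag{3.6}$$

*for some $K$, then $p_k\ge p_K/2$ for all $k\ge K$, and*

$$\sum_{k\ge K}h_k\le \frac{2\tau_K}{(1-\bar\rho)p_K}.$$

*Proof.* If $p_i\ge p_K/2$ for $K\le i\le k$, then $\sum_{i=K}^kh_i\le2\tau_K/((1-\bar\rho)p_K)$. By (3.6) this implies $|p_{k+1}-p_K|<p_K/2$. The result follows by induction. □

THEOREM 3.6. *Every infinite explicit run satisfies exactly one of the following.*

(a) *The states converge to some $s_\infty$ with $p(s_\infty)>0$, the iterates converge to a strictly complementary solution, and $\tau_{k+1}/\tau_k\to\rho\in(0,1)$, where*

$$\frac{\rho}{(1-\rho)^2}=\frac{4\,\pi(s_\infty)\,p(s_\infty)}{\gamma^2}.$$

(b) *$p_k=\mathcal O(\sqrt{\tau_k})$ and $\tau_{k+1}=\mathcal O(\tau_k^{3/2})$.*

*Proof.* If (1.1) is not doubly degenerate, then one component of $l$ in (3.2) vanishes. So $p_k=\mathcal O(\tau_k)$, and (3.4) gives (b).

Otherwise, (2.2), Lemma 3.4, and the Lipschitz continuity of $p$ verify the three inequalities assumed in Lemma 3.5. If (3.6) fails for every $K$, then (b) follows from (3.4). If (3.6) holds for some $K$, then $\sum h_k<\infty$. By (3.5), $s_k$ and $s_k'$ then converge to a common limit $s_\infty=(0,u_\infty,v_\infty)$, and $p(s_\infty)>0$. The iterates converge to $u_\infty$, which is a strictly complementary solution by Lemma 3.2. For large $k$ we have $g_k=\gamma^2\tau_k/(4p_k)$. Dividing (2.1) by $\tau_k$ and taking limits gives the formula for $\rho$. □

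For SDP the gap between the two alternatives is wider.

THEOREM 3.7. *Suppose $\mathcal F_0=\mathcal M\times\mathcal M^\perp$. Every infinite run satisfies either $\liminf p_k>0$, or $p_k=\mathcal O(\tau_k)$ and $\tau_{k+1}=\mathcal O(\tau_k^2)$. In particular, an explicit run in case* (b) *converges Q-quadratically.*

*Proof.* As in the previous proof, we may assume double degeneracy. Let $P$ be the orthogonal projection onto $\{l_B^x:l\in\mathcal L\}$. The product structure of $\mathcal F_0$ gives $Pm_B^y=0$ for all $m\in\mathcal F_0$. Define

$$\phi^x=\|P(X_B^{-1}-R_B^y)\|.$$

The $B$-block of the equation $\mathcal A_s(l,m)=I-W(s)$ can be written as $H(DS+AE)=\mathcal O(\tau)$, where

$$A=X_B,\qquad S=v_B^y,\qquad D=l_B^x,\qquad E=m_B^y+v_B^y-X_B^{-1}.$$

Note that $\|PE\|=\phi^x$ and $PD=D$. Since $A,S=\Theta(1)$, we have $\phi^x\le\|E\|=\mathcal O(\|D\|+\tau)$.

For small $\tau$ we also have $H(AS)=W(s)_B+\mathcal O(\tau)\succeq\frac{1-\gamma}2I$. In Lemma 3.1, $\|V\|=\Theta(\|D\|)$, so

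$$c\|D\|^2\le\|D\|\,\phi^x+C\tau\|D\| .$$

Thus $\|dX_c\|+\tau=\Theta(\phi^x+\tau)$. This relation is trivial when $\tau$ is bounded away from zero.

Define $\phi^y$ symmetrically from $Y_N$, and let $q=\phi^x\phi^y$. Then

$$q+\tau=\Theta(p+\tau). \tag{3.7}$$

The function $\phi^x$ is Lipschitz in $X_B$, and $X^{k+1}-X^k=h_k\,dX_c+\mathcal O(\tau_k)$. Hence $\phi^x_{k+1}-\phi^x_k=\mathcal O(h_k\phi_k^x+\tau_k)$, and likewise for $\phi^y$. By (3.7) and (2.2),

$$q_{k+1}-q_k=\mathcal O(h_kq_k+\tau_k)=\mathcal O(h_kp_k+\tau_k)=\mathcal O(\tau_k).$$

Since $\tau_{k+1}\le\bar\rho\tau_k$, it follows that $q_k=q_\infty+\mathcal O(\tau_k)$ for some $q_\infty\ge0$. By (3.7) and (3.4), the two alternatives correspond to $q_\infty>0$ and $q_\infty=0$. □

We can now identify the problems on which the algorithm is quadratically convergent from every starting point.

THEOREM 3.8. *If (1.1) is not doubly degenerate, every run satisfies $\delta_c^k=\mathcal O(1)$ and $\tau_{k+1}=\mathcal O(\tau_k^2)$. If it is doubly degenerate, then for every sufficiently small $\tau_0>0$ there is $Z^0\in\mathcal N(\tau_0)$ whose explicit run is in case* (a) *of Theorem* 3.6.

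*Proof.* In the first case $p_k=\mathcal O(\tau_k)$ by (3.2), and (3.4) applies.

For the second case, consider the set of $\tau\in(0,\mu^0]$ for which $\mathcal N(\tau)$ contains a point $Z(\tau)$ with $W=I$. It contains $\mu^0$ and is relatively closed by Lemma 3.2. It is relatively open by the implicit function theorem, because $\mathcal A_s$ is the derivative of $W$ in $(u,v)$. Hence it is all of $(0,\mu^0]$.

Take $l\in\mathcal L$ with $l^x\ne0\ne l^y$. At $Z(\tau)-tl$ we have $W=I-t\,v*l$, and $v$ is bounded. If $l$ is small, $W$ stays close to $I$ for all $t\in[0,1]$ and all $\tau$. Neither component can then become singular along the segment, so $Z(\tau)-l\in\mathcal N(\tau)$.

At this point $\mathcal A_s(l,0)=I-W$, so the corrector direction is exactly $l$. Starting there gives $p_0=\|l^x\|\,\|l^y\|$, independently of $\tau_0$. Hence (3.6) holds with $K=0$ when $\tau_0$ is small. □

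## 4. Slow convergence from the prescribed initial point.

Theorem 3.8 chooses the starting point, so it does not by itself contradict [3]. In this section all runs are standard and $\mu^0=1$. The parameters $\gamma$ and $\zeta$ are arbitrary.

Let $r\in\{2,3\}$, let $e\in\Re^r$ satisfy $\mathbf 1^Te=0$ and $\|e\|^2=2$, and let $\varepsilon>0$ be small. Put

$$a=\frac{\mathbf 1}{\mathbf 1+\varepsilon e},\qquad\beta=\mathbf 1^Ta-\varepsilon,\qquad\mathcal G=\{(x,y)\in\Re^r\times\Re^r:\ a^Tx=\beta,\ y\in\Re a\}.$$

In each problem below, $\mathcal F$ consists of the pairs $(X,Y)$ with $X$ diagonal whose diagonal entries $x_i,y_i$ satisfy the stated conditions.

- **Problem $P$** ($n=4$, $r=2$, $e=(1,-1)$): both $((x_1,x_2),(y_1,y_2))$ and $((y_3,y_4),(x_3,x_4))$ lie in $\mathcal G$.
- **Problem $P_\eta$** ($n=5$, $0\le\eta\le1/2$): the conditions of $P$, together with $x_5=\eta$.
- **Problem $Q_e$** ($n=r=3$): $((x_1,y_2,y_3),(y_1,x_2,x_3))\in\mathcal G$.

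All of these are monotone and doubly degenerate, and each has a strictly complementary solution with $X^*,Y^*\preceq I$. Problems $P$ and $P_\eta$ are linear programs written as SDPs. For instance, $P$ is the optimality system of

$$\min\{(\beta/a_1)x_3:\ a_1x_1+a_2x_2=\beta,\ \ a_2x_3=a_1x_4,\ \ x\ge0\}.$$

Since the search directions are unique, the iterates are diagonal, and the two copies of $\mathcal G$ in $P$ or $P_\eta$ carry equal values. It suffices to follow one copy $(x,y)$. Put $z=ax$ and $\omega=y/(\tau a)$. Then $xy=\tau z\omega$ and

$$\mathbf 1^Tz=\beta+\varepsilon\tau,\qquad\omega=\nu\mathbf 1+\varepsilon e\quad\text{for a scalar }\nu .$$

We often drop the iteration index. A prime marks values after the corrector step, and a plus sign marks values after the predictor step.

The corrector direction is $(dx,dy)=(d/a,\ \tau\sigma a)$, where $d\in\Re^r$ and $\sigma\in\Re$ solve

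$$\omega d+\sigma z=\mathbf 1-z\omega,\qquad\mathbf 1^Td=0. \tag{4.1}$$

The predictor direction is

$$dx=-\frac{\kappa z'}{a\omega'},\qquad dy=-\tau a(\omega'-\kappa\mathbf 1),\qquad\kappa=\frac{\varepsilon\tau}{\mathbf 1^T(z'/\omega')}. \tag{4.2}$$

A full predictor step would give $x^Ty=\tau\kappa\beta>0$, so $\alpha<1$ and all runs are infinite. With $t=\alpha\kappa$ and $j=\alpha^2\kappa/(1-\alpha)$, one iteration is

$$z'=z+hd,\qquad\nu'=\nu+h\sigma,\qquad z^+=z'-t\,z'/\omega',\qquad\nu^+=\nu'+t+j. \tag{4.3}$$

Until stated otherwise, constants depend only on $\gamma$ and $\zeta$, and $\varepsilon$ is small in terms of them.

The neighborhood conditions give $z\omega=\Theta(1)$. Moreover, $\mathbf 1^Tz=r+\mathcal O(\varepsilon)$ and the entries of $\omega$ differ by $\mathcal O(\varepsilon)$. Hence

$$z,\ \omega,\ z',\ \omega'=\Theta(1),\qquad d,\sigma=\mathcal O(1),\qquad\kappa=\Theta(\varepsilon\tau),\qquad t=\Theta(\varepsilon(\tau-\tau^+)). \tag{4.4}$$

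Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and put $G=\Pi(\mathbf 1/z)-\varepsilon e$. By (4.1), $G=\Pi(\omega d/z)$. Taking the inner product with $d$ gives

$$\|G\|=\Theta(\|d\|). \tag{4.5}$$

The next two lemmas concern $P$, $P_0$, and $Q_e$. In $P_0$ the fifth coordinates are always $(\tau,1)$. For these three problems, therefore,

$$\delta_p=\Theta(\tau),\qquad p=\mathcal O(\|d\|^2+\tau^2\sigma^2).$$

Using (2.1) and (2.2) as in Lemma 3.4, we obtain, with $\bar\rho<1$ depending only on $\gamma$ and $\zeta$,

$$\tau=\mathcal O(h),\qquad\tau^+\le\bar\rho\tau,\qquad\tau^+=\mathcal O(\tau(\tau+\|d\|^2)),\qquad j\ge\kappa g/\delta_p=\Theta(\varepsilon h). \tag{4.6}$$

In an explicit run, $j=\kappa g/\delta_p$.

LEMMA 4.1. *Consider a standard run on $P$, $P_0$, or $Q_e$, and let $T=z^T\omega-r$. Then*

$$T^+=(1-h)T+\beta j,\qquad\sigma=-T/\mathbf 1^Tz+\mathcal O(\varepsilon^3). \tag{4.7}$$

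*Moreover, $d=\mathcal O(\varepsilon^2)$, $z=\mathbf 1+\mathcal O(\varepsilon)$, $\nu\ge1-C\varepsilon$, and $\tau\sigma=\mathcal O(\varepsilon)$. For $k\ge1$ we have $\sigma_k\le-c\varepsilon$.*

*Proof.* By (4.1), the corrector multiplies $T$ by $1-h$. Since $t(t+j)=\kappa j$, (4.3) gives

$$z^+\omega^+=z'\omega'+j(z'-\kappa z'/\omega').$$

Summing the entries proves the recursion for $T$. As $T_0=0$ and $h_0=1$, induction gives

$$j_k\ge\lambda h_k\ \text{ for all }k\quad\Longrightarrow\quad T_k\ge\beta\lambda\ \text{ for all }k\ge1. \tag{4.8}$$

By (4.6), $T_k\ge c\varepsilon$ for $k\geq 1$. Since $T=r(\nu-1)+\mathcal O(\varepsilon)$, we get $\nu\ge1-C\varepsilon$. Also $\tau^+j\le t$, so $\tau^+T^+\le\tau T+\beta t$. Summing and using (4.4) gives $\tau T=\mathcal O(\varepsilon)$.

Initially $G=0$. Suppose $\|G\|\le\varepsilon$ at some iteration. Then the entries of $z$ differ by $\mathcal O(\varepsilon)$, so $z,z'=\mathbf 1+\mathcal O(\varepsilon)$ and $G=\nu d+\mathcal O(\varepsilon\|d\|)$. Hence

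$$G'=G-h\,\Pi\big(d/(zz')\big)=(1-h/\nu)G+\mathcal O(\varepsilon h\|G\|).$$

Since $2/3\le\nu\le C$, we have $|1-h/\nu|\le1-ch$, and so $\|G'\|\le\|G\|$. The entries of

$$\frac{\mathbf 1}{z^+}-\frac{\mathbf 1}{z'}=\frac{t\,\mathbf 1}{z'(\omega'-t\mathbf 1)}$$

differ by $\mathcal O(\varepsilon t)$. Therefore $\|G^+\|\le\|G\|+C\varepsilon^2(\tau-\tau^+)$. By induction $\|G\|\le C\varepsilon^2$ throughout, which proves the bounds on $d$ and $z$.

Summing the entries of (4.1) gives $\sigma\mathbf 1^Tz=-T-\varepsilon e^Td$. The assertions about $\sigma$ follow. □

We next derive an exact recursion for $d$. Substituting $z=z'-hd$ in (4.1) gives

$$\mathbf 1=\big((1-h)\omega-h\sigma\mathbf 1\big)d+z'\big(\omega'+(1-h)\sigma\mathbf 1\big).$$

Put $\chi=t(t+(1-h)\sigma)$. Since $z'=z^+\omega'/(\omega'-t\mathbf 1)$, the last term equals

$$z^+\big(\omega'+(t+(1-h)\sigma)\mathbf 1\big)+\chi\,\frac{z^+}{\omega'-t\mathbf 1}.$$

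Comparing with (4.1) at the next iterate, we find that for some scalar $\lambda$,

$$\omega^+d^+=\big((1-h)\omega-h\sigma\mathbf 1\big)d+\chi\,\frac{z^+}{\omega'-t\mathbf 1}+\lambda z^+ .$$

Let $w=z^+/\omega^+$, and let $\tilde\Pi f=f-(\mathbf 1^Tf/\mathbf 1^Tw)\,w$ be the projection onto $\mathbf 1^\perp$ along $w$. Dividing by $\omega^+$ and applying $\tilde\Pi$ yields

$$d^+=(1-h)d-\psi\,\tilde\Pi\Big(\frac d{\omega^+}\Big)+\chi\,\tilde\Pi\Big(\frac{w}{\omega'-t\mathbf 1}\Big), \tag{4.9}$$

where

$$\psi=h\sigma+(1-h)(\nu^+-\nu)=h(2-h)\sigma+(1-h)(t+j). \tag{4.10}$$

This recursion shows that $d$ decreases at most geometrically.

LEMMA 4.2. *For a standard run on $P$, $P_0$, or $Q_e$, there is $K\ge1$ such that $e^Td^K<0$ and*

$$(d^k)^Td^{k+1}>0,\qquad\|d^{k+1}\|\ge c\varepsilon\|d^k\|\qquad(k\ge K).$$

*Proof.* For $k\ge1$ put $\Lambda=((1-h)\nu-h\sigma)/\nu^+$. Since $\sigma\le-c\varepsilon$, we have $\Lambda\ge c\varepsilon$, and each entry of $((1-h)\omega-h\sigma\mathbf 1)/\omega^+$ equals $\Lambda(1+\mathcal O(\varepsilon))$. Also

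$$w=\frac{\mathbf 1+\mathcal O(\varepsilon)}{\nu^+},\qquad \frac{\mathbf 1}{\omega'-t\mathbf 1}=\frac{\mathbf 1}{\nu'-t}-\frac{\varepsilon e}{(\nu'-t)^2}+\mathcal O(\varepsilon^2).$$

Using $\tilde\Pi w=0$, we can thus write (4.9) as

$$d^+=\Lambda Md-\varepsilon b\chi\,(e+\mathcal O(\varepsilon)), \tag{4.11}$$

where $M=I+\mathcal O(\varepsilon)$ is a linear map on $\mathbf 1^\perp$ and $b=\Theta(1)$ is a scalar. For $k=0$ the same formula holds without its first term, because $d^0=0$.

Let $K\le\infty$ be the first index with $\|d^K\|\ge\tau_K$. For $k<K$, Lemma 4.1 gives $\delta_c=\mathcal O(\|d\|+\tau\sigma^2)=\mathcal O(\varepsilon)$. Hence $h_k=1$ and $\chi_k=t_k^2>0$. Put $\bar K=\lfloor\varepsilon^{-1/2}\rfloor$. For $1\le k\le\min\{K,\bar K\}$, iterating (4.11) gives

$$d^k=-\varepsilon\sum_{i<k}b_i\chi_i\,\Lambda_{i+1}\cdots\Lambda_{k-1}\,\big(e+\mathcal O(\sqrt\varepsilon)\big).$$

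Every term contributes positively to $-e^Td^k$. The term $i=0$ has $\chi_0\ge c\varepsilon^2$, so

$$-e^Td^k\ge(c\varepsilon)^{k+2}.$$

On the other hand, (4.6) gives $\tau_{k+1}\le\min\{\bar\rho\tau_k,C\tau_k^2\}$ for $k<K$. Hence $\tau_k\le C\exp(-c2^k)$ for $k\le K$. If $K>\bar K$, these two bounds contradict $\|d^{\bar K}\|<\tau_{\bar K}$ for small $\varepsilon$. Therefore $K\le\bar K$ and $e^Td^K<0$.

Now suppose $\|d\|\ge\tau$ at some iteration $k\ge1$. Then $\varepsilon\chi=\mathcal O(\varepsilon^2\tau)=\mathcal O(\varepsilon\Lambda\|d\|)$, and (4.11) becomes

$$d^+=\Lambda\big(d+\mathcal O(\varepsilon\|d\|)\big).$$

This gives both asserted inequalities at that iteration. Furthermore $\tau\le\|d\|=\mathcal O(\varepsilon^2)$, so (4.6) gives $\tau^+\le C\varepsilon^2\tau\le\|d^+\|$. Induction completes the proof. □

THEOREM 4.3. *Fix a sufficiently small $\varepsilon>0$. Every standard run on the linear program $P$ satisfies*

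$$\liminf_{k\to\infty}\tau_k\delta_c^k>0,\qquad\sum_k\frac{\tau_k^2}{\tau_{k+1}}<\infty .$$

*In particular, no standard run converges Q-quadratically. If $\alpha_k=\hat\alpha_k$ for all $k$, or if $\alpha_k=\check\alpha_k$ for all $k$, then $\inf_k\tau_{k+1}/\tau_k>0$.*

*Proof.* In $P$ we have $p\ge\|d/a\|^2$. By Lemma 4.2, $p_k$ is eventually bounded below by a positive geometric sequence. In the second alternative of Theorem 3.7, $p_k$ would decay doubly exponentially. Hence $\liminf p_k>0$, and so $\sup_k h_k/\tau_k<\infty$.

Since $T$ is bounded and $\sum h_k<\infty$, summing (4.7) gives $\sum j_k<\infty$. The assertion about the series follows from $j_k=\Theta(\varepsilon\tau_k^2/\tau_{k+1})$.

The explicit run is in case (a) of Theorem 3.6. Suppose instead that $\alpha_k=\check\alpha_k$ for all $k$. Then for $k\ge1$ one of the inequalities defining $\mathcal N(\tau_k)$ is active at $Z^k$. Lemma 4.1 gives $z\omega\ge(1-C\varepsilon)\mathbf 1$, so the active one is the bound on $X\bullet Y$. Thus $T_k=2\zeta\gamma$, and (4.7) gives $\beta j_k=2\zeta\gamma h_k$. Hence $j_k/\tau_k$ is bounded, and therefore so is $\tau_k/\tau_{k+1}$. □

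One more variable makes the ratio of linear convergence arbitrarily close to one.

THEOREM 4.4. *Fix a sufficiently small $\varepsilon>0$. There are constants $c,C>0$ such that, for all sufficiently small $\eta>0$, the standard explicit run on $P_\eta$ satisfies*

$$\tau_{k+1}\ge(1-C\sqrt\eta)\,\tau_k\qquad\text{whenever }\tau_k\le\eta,$$

*and takes at least $c/\sqrt\eta$ iterations to reach $\tau_k\le\eta/4$. From the same initial point, the algorithm of* [4] *takes at most $C\log(1/\eta)$ iterations.*

*Proof.* Here constants may depend on $\varepsilon$ but not on $\eta$. The estimates (4.4) and (4.5) hold for both algorithms. We have $x_5=\eta+(1-\eta)\tau$ and $x_5y_5=\Theta(\tau)$. The predictor has $dx_5=-(1-\eta)\tau$ and $dy_5=-\eta y_5/x_5$. Hence

$$\delta_p=\Theta\Big(\tau+\frac{\eta\tau}{(\eta+\tau)^2}\Big)=\mathcal O(1). \tag{4.12}$$

The corrector has $dx_5=0$, so $\|dX_c\,dY_c\|/\tau=\sqrt2\,|\sigma|\,\|d\|=\mathcal O(1)$. In the algorithm of [4], $g_k$ and $\hat\alpha_k$ are therefore bounded away from zero. This proves the last assertion.

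Consider now the explicit run of the unmodified algorithm. For $\eta=0$, the argument of Theorem 4.3 gives $\liminf p_k>0$. Hence $\liminf\|G^k\|=3\Gamma$ for some $\Gamma>0$.

For any $\eta$, suppose $\|G\|\ge\Gamma$ at some iteration. Then $p\ge c$ by (4.5), so $h=\mathcal O(\tau)$. If $\alpha\le1/2$, then (2.1) and (4.12) also give $h=\mathcal O(\alpha^2)$. Whatever the value of $\alpha$, it follows that $h=\mathcal O(\alpha\sqrt\tau)$. By (4.3), $G^+-G=\mathcal O(h+\alpha\tau)$. Since $\alpha\sqrt\tau\le2(\sqrt\tau-\sqrt{\tau^+})$, we obtain

$$\|G^+-G\|\le C_1\big(\sqrt\tau-\sqrt{\tau^+}\big). \tag{4.13}$$

At such an iteration, (2.1) and (4.12) also give

$$\frac{\alpha^2}{1-\alpha}\le C_2\frac{(\eta+\tau)^2}{\eta}\qquad(\eta>0). \tag{4.14}$$

Choose $K$ so that the run with $\eta=0$ has

$$\|G^K\|>2\Gamma,\qquad C_1\sqrt{\tau_K}<\Gamma,\qquad 8C_2\tau_K<1.$$

The first $K$ iterations depend continuously on $\eta$. For small $\eta>0$ these inequalities therefore persist, and $\tau_K>\eta$. Telescoping (4.13) shows by induction that $\|G^k\|\ge\Gamma$ for all $k\ge K$. Thus (4.14) holds from iteration $K$ on.

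If $\tau\le\eta$, (4.14) gives $\alpha=\mathcal O(\sqrt\eta)$, which is the first assertion. If $\eta<\tau\le\tau_K$, then either $\alpha\le1/2$, or (4.14) gives $\tau^+\ge\eta/(16C_2\tau)$. In both cases $\tau^+\ge\eta/2$. So the run enters the interval $[\eta/2,\eta]$, and it needs at least $c/\sqrt\eta$ further iterations to reach $\eta/4$. □

Taking $\varepsilon$ rational and $\eta=2^{-\ell}$ gives the exponential separation stated in section 1. We finish by showing that the exponent in Theorem 3.6 is sharp, so that Theorem 3.7 does not extend to all SDLCPs.

THEOREM 4.5. *For every sufficiently small $\varepsilon>0$ there is a vector $e$ such that the standard explicit run on $Q_e$ satisfies $\tau_{k+1}=\Theta(\tau_k^{3/2})$, with constants depending on the instance.*

*Proof.* Write $\xi=d_1$. In $Q_e$,

$$p=|\xi/a_1|\cdot\|(d_2/a_2,\,d_3/a_3)\|+\mathcal O(\tau), \tag{4.15}$$

and the first term is $\Theta(|\xi|\,\|d\|)$ because $\mathbf 1^Td=0$. In an explicit run $j=\Theta(\varepsilon h)$, so $\psi=\mathcal O(h)$ by (4.10). Then (4.9) gives

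$$d^+-d=\mathcal O(h\|d\|+\tau)=\mathcal O(h). \tag{4.16}$$

Hence $|p^+-p|\le Lh$ and $|\xi^+-\xi|\le Lh$, with $L$ independent of $e$.

*Step 1: choice of $e$.* The admissible vectors $e$ form a circle. In case (a) of Theorem 3.6, $\xi_k$ converges, and its limit is nonzero by (4.15). Let $\mathcal E_+$ and $\mathcal E_-$ be the sets of $e$ for which case (a) holds with a positive and a negative limit, respectively.

These sets are open. Indeed, if $e\in\mathcal E_\pm$, then some $K$ satisfies both (3.6) and

$$\pm\xi_K>\frac{2L\tau_K}{(1-\bar\rho)p_K}.$$

Both inequalities persist under small changes of $e$. By Lemma 3.5 they imply membership in $\mathcal E_\pm$.

The vectors with $e_2=e_3$ are $e=\pm(2,-1,-1)/\sqrt3$. For them $d^k$ is a multiple of $e$ by symmetry, and Lemma 4.2 shows that the multiple is negative for large $k$. In case (b), (4.15) would force $\|d^k\|$ to decay doubly exponentially, contrary to Lemma 4.2. Hence these two vectors lie in $\mathcal E_-$ and $\mathcal E_+$, respectively.

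The circle is connected, so some $e$ lies in neither set. Fix such an $e$. It has $e_2\ne e_3$, and its run is in case (b). It remains to bound $\tau_{k+1}$ from below.

*Step 2: an estimate for $\psi$.* Since $j=\mathcal O(\varepsilon h)$, (4.7) gives $T,\sigma=\mathcal O(\varepsilon)$. Thus $z',\omega'=\mathbf 1+\mathcal O(\varepsilon)$, and (4.2) yields

$$\kappa=\tfrac13\varepsilon\tau(1+\mathcal O(\varepsilon)),\qquad\delta_p=\sqrt2\,\tau(1+\mathcal O(\varepsilon)).$$

Put $\sigma_*=\varepsilon\gamma/(6\sqrt2)$. From $j=\kappa g/\delta_p$ and (2.2), we have $j\ge\sigma_*h(1-C\varepsilon)$ always, and $j\le\sigma_*h(1+C\varepsilon)$ when $h<1$. By (4.8) and (4.7), $\sigma\le-\sigma_*(1-C\varepsilon)$ for $k\ge1$. Substituting in (4.10) gives

$$\psi\le\sigma_*h\big[-(2-h)+(1-h)+C\varepsilon\big]+t\le-\tfrac12\sigma_*h+t. \tag{4.17}$$

*Step 3: the lower bound.* From now on constants may depend on $\varepsilon$ and $e$, and $k$ is large. The first entry of (4.9) gives

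$$\psi\,\mathbf 1^T(d/\omega^+)=\mathcal O(|\xi|+|\xi^+|+\tau).$$

Since $d_3=-\xi-d_2$,

$$\mathbf 1^T(d/\omega^+)=d_2\,\frac{\varepsilon(e_3-e_2)}{\omega_2^+\omega_3^+}+\mathcal O(|\xi|).$$

We have $e_2\ne e_3$ and $\|d\|=\mathcal O(|d_2|+|\xi|)$, and (4.17) gives $h=\mathcal O(|\psi|+\tau)$. Therefore

$$h\|d\|=\mathcal O(|\xi|+|\xi^+|+\tau).$$

Case (b) and (4.15) give $|\xi|\,\|d\|=\mathcal O(\sqrt\tau)$ at every iteration, and Lemma 4.2 gives $\|d\|=\mathcal O(\|d^+\|)$. Multiplying the last display by $\|d\|$, we conclude that

$$h_k\|d^k\|^2=\mathcal O(\sqrt{\tau_k}). \tag{4.18}$$

Now $\tau_k$ decays doubly exponentially, whereas $\|d^k\|$ decays at most geometrically. So the tails of $\sum h_k$ and $\sum\tau_k/\|d^k\|$ converge. By (4.16), the positive ratios $\|d^{k+1}\|/\|d^k\|$ differ from one by a summable sequence. Hence $\|d^k\|$ has a positive limit, and (4.18) becomes $h_k=\mathcal O(\sqrt{\tau_k})$. By (3.5), $\tau_{k+1}\ge c\,\tau_k^{3/2}$. □

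## REFERENCES

[1] J. F. BONNANS AND C. C. GONZAGA, *Convergence of interior point algorithms for the monotone linear complementarity problem*, Math. Oper. Res., 21 (1996), pp. 1–25.

[2] C. C. GONZAGA AND R. A. TAPIA, *On the convergence of the Mizuno–Todd–Ye algorithm to the analytic center of the solution set*, SIAM J. Optim., 7 (1997), pp. 47–65.

[3] M. KOJIMA, M. SHIDA, AND S. SHINDOH, *A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh–Haeberly–Overton search direction*, SIAM J. Optim., 9 (1999), pp. 444–465.

[4] Z. LU AND R. D. C. MONTEIRO, *A note on the local convergence of a predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem based on the Alizadeh–Haeberly–Overton search direction*, SIAM J. Optim., 15 (2005), pp. 1147–1154.

[5] Z. LU AND R. D. C. MONTEIRO, *Limiting behavior of the Alizadeh–Haeberly–Overton weighted paths in semidefinite programming*, Optim. Methods Softw., 22 (2007), pp. 849–870.

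[6] A. MOHAMMAD-NEZHAD, P. SAMPOURMAHANI, AND T. TERLAKY, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, preprint, arXiv:2611.07080, 2026.

[7] M. PREISS AND J. STOER, *Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems*, Math. Program., 99 (2004), pp. 499–520.

[8] M. SHIDA, S. SHINDOH, AND M. KOJIMA, *Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP*, SIAM J. Optim., 8 (1998), pp. 387–396.
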